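# The State-Dependent Multiple-Access Channel with an Informed Cribbing Encoder: Rate-Limited Feedback and a Strong Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders send independent messages over a finite-alphabet memoryless multiple-access channel with i.i.d. states. Encoder 2 knows the state sequence in advance and cribs from Encoder 1. Neither Encoder 1 nor the receiver is given the states. Bross and Lapidoth found the capacity region of this channel without feedback, with a weak converse.

We extend their result in two ways, for both strictly causal and causal cribbing. First, we determine the capacity region when the receiver has a noiseless feedback link of arbitrary rate $R_f\ge0$ to Encoder 1. Feedback can multiply the sum capacity by an arbitrarily large factor, depending on the channel. Second, we prove an exponential strong converse that holds at every blocklength and every feedback rate, including zero.

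**Index Terms.** Cribbing encoder, Gel'fand–Pinsker channel, rate-limited feedback, state-dependent MAC, strong converse.

## I. Introduction

Consider a two-user multiple-access channel (MAC) whose law depends on an i.i.d. state. Encoder 2 knows the whole state sequence before transmission, as in the channel of Gel'fand and Pinsker [2]. It also observes the inputs of Encoder 1 as they are sent, as in the cribbing model of Willems and van der Meulen [3]. Bross and Lapidoth [1] found the capacity region of this channel. They built on the work of Somekh-Baruch, Shamai and Verdú [4] on the cooperative MAC, where Encoder 2 is given both messages.

Kopetz, Permuter and Shamai [5] later added conferencing and action-dependent states. Partial cribbing with states known to the receiver is treated in [5]–[7]. Zaidi, Piantanida and Shamai [8] solved the cooperative MAC in which Encoder 1 sees the past states. None of these models has a feedback link from the receiver.

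Feedback does not increase the Gel'fand–Pinsker capacity [9]. Nor does it help in several cribbing models with at most causal state information [10]. For the discrete MAC with feedback and two non-causally informed encoders, inner and outer bounds appear in [11]. Rate-limited feedback on the stateless MAC is studied in [12]. A strong converse for the single-user Gel'fand–Pinsker channel is proved in [13]. We know of no earlier determination of the feedback capacity region of the channel of [1], and of no strong converse for it.

Here we obtain both. With feedback of rate $R_f$, the cooperation variable $V$ of [1] need no longer be independent of the state $S$. It may have $I(V;S)\le R_f$, and this amount is deducted from the bounds on $R_2$ and $R_1+R_2$. The case $R_f=0$ gives the two capacity regions of [1]. Outside the region, the probability of correct decoding decays exponentially.

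The gain comes from describing future states to the uninformed encoder, an idea used in [7] and [14]. In our setting the description must pass through the receiver, and this creates a timing problem. The backward decoder of [1] decodes nothing until transmission has ended. Resolving the blocks in their natural order with a fixed delay fails too: the description needed to resolve a block is sent in a later block, which is itself still unresolved. We therefore transmit in rounds, and each round resolves the blocks of the preceding round in reverse order.

The converse uses the change of measure of Gu and Effros [15], with Markov constraints relaxed to penalties as in Oohama [16] and Tyagi and Watanabe [17]. The additional work is to control the cribbing and feedback constraints under the new measure, and then to restore them exactly.

Section II defines the model, Section III states the results, and Section IV proves them.

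## II. Channel model

The alphabets $\mathcal X_1,\mathcal X_2,\mathcal S,\mathcal Y$ are finite, and logarithms are natural. The states $S_1,\dots,S_n$ are i.i.d. with law $P_S$. We discard states of probability zero, so that $p_{\min}=\min_sP_S(s)>0$. The messages $W_1$ and $W_2$ are uniform on sets of sizes $M_1$ and $M_2$, and $W_1,W_2,S^n$ are independent. Given the messages, all states and the past outputs, $Y_k$ has law $\Gamma(\cdot|X_{1,k},X_{2,k},S_k)$.

An $(n,M_1,M_2,R_f)$ code with *strictly causal* cribbing has four deterministic parts.

1. The receiver sends feedback symbols $F_k=\phi_k(Y^k)\in\mathcal F_k$, where $\prod_{k=1}^n|\mathcal F_k|\le e^{nR_f}$.
2. Encoder 1 sends $X_{1,k}=f_{1,k}(W_1,F^{k-1})$.
3. Encoder 2 sends $X_{2,k}=f_{2,k}(W_2,S^n,X_1^{k-1})$, where $X_1^{k-1}=(X_{1,1},\dots,X_{1,k-1})$.
4. The decoder outputs a message pair $g(Y^n)$.

With *causal* cribbing, the third part becomes $X_{2,k}=f_{2,k}(W_2,S^n,X_1^k)$.

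The rates of the code are $R_i=\frac1n\log M_i$. Its probability of correct decoding is
$$P_c=\Pr\{g(Y^n)=(W_1,W_2)\}.$$
A rate pair is achievable at feedback rate $R_f$ if it is the limit of the rates of a sequence of such codes with $n\to\infty$ and $P_c\to1$. The capacity region is the closure of the set of achievable pairs.

The case $R_f=0$ is the model of [1]. If $R_f\ge\log|\mathcal Y|$, the receiver can take $F_k=Y_k$, which is perfect feedback.

## III. Main results

Call a law of $(S,V,U,X_1,X_2,Y)$, with $V$ and $U$ finite, *admissible* if it has the form
$$P_S(s)\,p(v,u,x_2|s)\,p(x_1|v)\,\Gamma(y|x_1,x_2,s).\tag{1}$$
Let $\mathcal C(R_f)$ be the set of nonnegative pairs $(R_1,R_2)$ such that some admissible law satisfies
$$\begin{aligned}
R_1&\le H(X_1|V),\\
R_2&\le I(U;Y|VX_1)-I(UV;S),\\
R_1+R_2&\le I(UVX_1;Y)-I(UV;S),\\
I(V;S)&\le R_f.
\end{aligned}\tag{2}$$
Distances between rate pairs are measured in the $\ell_1$ norm. We begin with strictly causal cribbing.

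**Theorem 1.** *For every finite-alphabet channel $(P_S,\Gamma)$ with strictly causal cribbing, the following hold.*

*(a) For every $R_f\ge0$, the capacity region is $\mathcal C(R_f)$. In its definition it suffices to take*
$$|\mathcal V|\le|\mathcal S|+|\mathcal Y|+2,\qquad|\mathcal U|\le|\mathcal S||\mathcal X_2|.$$

*(b) There is a constant $\kappa>0$, depending only on $(P_S,\Gamma)$, such that every $(n,M_1,M_2,R_f)$ code satisfies*
$$P_c\le\exp\big(-\kappa n\min\{\Delta,\Delta^2\}\big),\tag{3}$$
*where $\Delta$ is the distance from its rate pair to $\mathcal C(R_f)$.*

*Both statements remain true if Encoder 2 also observes $Y^{k-1}$ at time $k$.*

For causal cribbing only the class of laws changes.

**Theorem 2.** *With causal cribbing, Theorem 1 holds when (1) is replaced by*
$$P_S(s)\,p(v,u|s)\,p(x_1|v)\,p(x_2|v,u,s,x_1)\,\Gamma(y|x_1,x_2,s)\tag{4}$$
*and the bound on $|\mathcal U|$ is replaced by $|\mathcal S||\mathcal X_2|^{|\mathcal X_1|}$.*

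When $R_f=0$, the variables $V$ and $S$ are independent. Then $I(UV;S)=I(U;S|V)$, and the regions are those of [1, Theorems 1 and 2]. Deleting the last line of (2) gives the capacity regions with perfect feedback.

By (3), codes with any fixed error probability below one have rates within $O(n^{-1/2})$ of the capacity region. This order cannot be improved in general, since it is attained by single-user channels [19].

The next result measures the benefit of feedback. Let $d(\cdot\|\cdot)$ denote binary relative entropy.

**Proposition 3.** *The following hold for either kind of cribbing.*

*(a) Every point of $\mathcal C(R_f)$ lies within $K(\sqrt{R_f}+R_f)$ of $\mathcal C(0)$, where $K$ depends only on the channel.*

*(b) Let $m,N\ge2$, $\mathcal S=\mathcal X_1=\{1,\dots,m\}$ and $\mathcal X_2=\{1,\dots,N\}$, with $S$ uniform. Let $Y=X_2$ if $X_1=S$, and $Y=0$ otherwise. The largest achievable $R_2$ is*
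$$\max\big\{\alpha\log N-d(\alpha\|\tfrac1m):\ 0\le\alpha\le1,\ d(\alpha\|\tfrac1m)\le R_f\big\}.\tag{5}$$
*As $R_f\to0$, this equals $\frac{\log N}{m}\big(1+\sqrt{2(m-1)R_f}\big)+O(R_f)$, so the square root in (a) is sharp. Feedback of rate $\log m$ multiplies the sum capacity by at least $m-o(1)$ as $N\to\infty$.*

An infinite slope of this kind was found for cooperation links on the stateless MAC in [18]. Finally, Theorem 1 extends the capacity theorem of [4].

**Corollary 4.** *Suppose that Encoder 2, instead of cribbing, is given $W_1$ and hears the feedback link. The capacity region is the set of nonnegative pairs satisfying*
$$R_2\le I(U;Y|X_1)-I(UX_1;S),\qquad R_1+R_2\le I(UX_1;Y)-I(UX_1;S)$$
*for some law $P_S(s)p(u,x_1,x_2|s)\Gamma(y|x_1,x_2,s)$ with $I(X_1;S)\le R_f$.*

## IV. Proofs

For any law of $(S,V,U,X_1,X_2,Y)$, admissible or not, let $I_1,I_2,I_\Sigma,I_f$ denote the four information expressions in (2), in that order. The chain rule gives
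$$I_\Sigma=I_2+I(VX_1;Y).\tag{6}$$
Under (1) or (4) we have $I(U;S|V)=I(U;S|VX_1)$. Hence
$$I_2\le I(U;Y|VX_1S)-I_f\le I(X_2;Y|VX_1S)-I_f.\tag{7}$$
We distinguish two kinds of channel.

*Degenerate channels.* Suppose that $\Gamma$ does not depend on $x_2$. Summing over the states shows that any code acts as a feedback code for the memoryless channel
$$\bar\Gamma(y|x_1)=\sum_sP_S(s)\Gamma(y|x_1,x_2,s).$$
Let $\bar C$ be the capacity of $\bar\Gamma$. By (7), an admissible law with $I_2\ge0$ has $I_2=I_f=0$, and then $I_\Sigma=I(X_1;Y)\le\bar C$. Constant $U$ and $V$ attain this bound. Thus $\mathcal C(R_f)=[0,\bar C]\times\{0\}$, which is achievable.

Replacing $\Gamma$ by $\bar\Gamma$ changes neither this region nor the possible values of $P_c$. We may therefore assume that a degenerate channel has $|\mathcal S|=1$. All its admissible laws then have $I_2=I_f=0$.

*Nondegenerate channels.* Otherwise there are $x_1^\circ,s^\circ,x_2,x_2'$ with $\Gamma(\cdot|x_1^\circ,x_2,s^\circ)\ne\Gamma(\cdot|x_1^\circ,x_2',s^\circ)$. Let Encoder 1 send $x_1^\circ$. To convey a bit, Encoder 2 sends $x_2'$ if the bit is 1 and the state is $s^\circ$, and sends $x_2$ otherwise. This defines a binary-input memoryless *control channel*. Its mutual information $C_0$ under a uniform input is positive.

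Taking $U$ to be that bit and $V$ constant gives an admissible law with $(I_1,I_2,I_\Sigma,I_f)=(0,C_0,C_0,0)$. Given any admissible law, switch to this one with probability $\theta$, independently of $S$, and append the switch to $V$. The resulting law is admissible and satisfies
$$\begin{aligned}
I_1^\theta&=(1-\theta)I_1,&\qquad I_2^\theta&=(1-\theta)I_2+\theta C_0,\\
I_f^\theta&=(1-\theta)I_f,& I_\Sigma^\theta&\ge(1-\theta)I_\Sigma+\theta C_0.
\end{aligned}\tag{8}$$

### A. Proof of the achievability part in Theorem 1

Only nondegenerate channels remain to be treated. Write $x\prec y$ if $x<y$ or $x=0$. Apply (8) with a small $\theta>0$ and scale the rates by $1-2\theta$. This shows that it suffices to achieve pairs for which an admissible law satisfies
$$R_1\prec I_1,\qquad R_2<I_2,\qquad R_1+R_2<I_\Sigma,\qquad I_f\prec R_f.$$
By (6), $R_2+\max\{0,R_1-I(VX_1;Y)\}<I_2$. We can therefore choose nonnegative rates $R_t,R_q,R_r,R_\ell,R'$ with $R_1=R_t+R_q+R_r$ and
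$$I(V;S)\prec R_\ell\le R_f,\qquad I(U;S|V)<R',\tag{9}$$
$$R_t\prec I(V;Y),\qquad R_q\prec I(X_1;Y|V),\tag{10}$$
$$R_2+R_r+R_\ell+R'<I(U;Y|VX_1).\tag{11}$$

#### 1) Coding scheme

There are $B$ rounds, each with $B$ blocks of length $n$. Block $(i,j)$ is the $j$th block of round $i$, and we write $j^*=B+1-j$. An index of rate $R$ takes $\lfloor e^{nR}\rfloor$ values. Typicality is defined in Appendix A, and $\epsilon_1<\epsilon_2<\epsilon_3$ are small.

Block $(i,j)$ carries fresh messages $w_1^{(i,j)}=(t^{(i,j)},q^{(i,j)},r^{(i,j)})$ and $w_2^{(i,j)}$. The three parts of $w_1$ have rates $R_t,R_q,R_r$. The part $t^{(i,j)}$ will be sent again by both encoders in block $(i+1,j^*)$. The part $r^{(i,j)}$ will be sent again by Encoder 2 in block $(i,j+1)$.

*Random coding.* Generate the following independently for each block.

- Draw sequences $\mathbf v(\tau,\ell)$ i.i.d. from $p_V$, where $\tau$ has rate $R_t$ and $\ell$ has rate $R_\ell$.
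- From each $\mathbf v(\tau,\ell)$, draw sequences $\mathbf x_1(w_1|\tau,\ell)$ independently and memorylessly through $p_{X_1|V}$.
- From each $\mathbf v(\tau,\ell)$, likewise draw sequences $\mathbf u(w_2,\nu,h|\tau,\ell)$ through $p_{U|V}$. Here $\nu$ is a pair of indices of rates $R_r$ and $R_\ell$, and $h$ has rate $R'$.
- For every position $k$ and triple $(v,u,s)$, draw $\xi_k(v,u,s)$ independently from $p_{X_2|VUS}(\cdot|v,u,s)$.

*Encoding.* Put $\tau^{(1,j)}=1$ and $\tau^{(i+1,j)}=t^{(i,j^*)}$. Let $\ell^{(i,j)}$ be the first $\ell$ for which $\mathbf v(\tau^{(i,j)},\ell)$ is jointly $\epsilon_1$-typical with the state sequence $\mathbf s$ of block $(i,j)$. If there is none, take $\ell^{(i,j)}=1$. Define the *note*
$$\nu^{(i,j)}=\big(r^{(i,j)},\ \ell^{(i+1,j^*)}\big),$$
with the conventions $\ell^{(B+1,j)}=1$ and $\nu^{(i,0)}=(1,1)$.

In block $(i,j)$, both encoders use the codewords attached to $\mathbf v=\mathbf v(\tau^{(i,j)},\ell^{(i,j)})$. Encoder 1 knows $\tau^{(i,j)}$, and it receives $\ell^{(i,j)}$ by feedback just before the block. It sends the codeword $\mathbf x_1$ indexed by $w_1^{(i,j)}$.

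Encoder 2 selects the codeword $\mathbf u$ indexed by $(w_2^{(i,j)},\nu^{(i,j-1)},h)$, where $h$ is the first index that makes $(\mathbf v,\mathbf u,\mathbf s)$ $\epsilon_2$-typical, or $h=1$ if there is none. It sends $\xi_k(v_k,u_k,s_k)$ at position $k$.

*Decoding at Encoder 2.* After block $(i,j)$, Encoder 2 finds the unique $w_1$ whose codeword equals the cribbed sequence. It then knows $r^{(i,j)}$ and $t^{(i,j)}=\tau^{(i+1,j^*)}$. Since it knows all future states, it can compute $\nu^{(i,j)}$ at once.

*Control words.* Encoder 2 also sends $3B$ words over the control channel:

- the indices $\ell^{(1,j)}$, $1\le j\le B$, before round 1;
- the note $\nu^{(i,B)}$ after each round $i$;
- the indices $t^{(B,j)}$, $1\le j\le B$, after round $B$.

Each word is sent with a channel code of length $Ln$, where $L>(R_1+R_\ell)/C_0$ is a fixed integer.

*Decoding at the receiver.* The receiver applies three steps to the output $\mathbf y$ of block $(i,j)$. Each uses $\epsilon_3$-typicality and returns a default value if it finds no unique solution.

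- **D1.** Knowing $\ell^{(i,j)}$, find the $\tau$ for which $(\mathbf v,\mathbf y)$ is typical.
- **D2.** Knowing also $t^{(i,j)}$ and $r^{(i,j)}$, find the $q$ for which $(\mathbf v,\mathbf x_1,\mathbf y)$ is typical.
- **D3.** Find the pair $(w_2,\nu)$ for which $(\mathbf v,\mathbf x_1,\mathbf u,\mathbf y)$ is typical for some $h$. This yields $w_2^{(i,j)}$ and $\nu^{(i,j-1)}$.

Step D1 is performed as soon as the block ends. The other two are postponed. We now check that, in the absence of errors, every index is available when it is needed.

In round 1 the indices to be fed back are known from the control words. For $1\le i<B$, we claim that just before block $(i+1,j)$ the receiver knows
$$\nu^{(i,j^*)}=\big(r^{(i,j^*)},\ \ell^{(i+1,j)}\big).$$
For $j=1$ this is a control word. Assume the claim for $j$. The receiver feeds back $\ell^{(i+1,j)}$, and block $(i+1,j)$ is sent. Step D1 on that block gives $t^{(i,j^*)}$. The receiver can now perform D2 and D3 on the stored block $(i,j^*)$. It obtains both messages of that block and the note $\nu^{(i,j^*-1)}$. Since $j^*-1=(j+1)^*$, the claim holds for $j+1$.

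After round $B$, the control words supply $\nu^{(B,B)}$ and all the $t^{(B,j)}$. The receiver completes that round in the order $j=B,\dots,1$.

The total length is $(B^2+3LB)n$. At most $B^2nR_\ell$ nats are fed back, whether or not errors occur, so the feedback constraint is met. As $n\to\infty$, the rates tend to $\frac{B}{B+3L}(R_1,R_2)$.

#### 2) Bounding the probability of error

Consider an ideal system in which every decoded index is replaced by its true value before it is used. The real and ideal systems agree until the first wrong decision. Since $B$ is fixed, it suffices to show that each decision in the ideal system fails with vanishing probability. For the control words this follows from the channel coding theorem.

Fix a block $(i,j)$ and condition on $(\tau^{(i,j)},w_1^{(i,j)},w_2^{(i,j)},\nu^{(i,j-1)})$. These indices depend only on the messages and on the code and states of a block in round $i+1$. They are therefore independent of the code, states and channel noise of block $(i,j)$. We apply Lemma 3 of Appendix A to the error events of this block.

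- *No suitable $\ell$ or $h$ exists.* This has vanishing probability by covering and (9). If $I(V;S)=0$, the index $\ell=1$ works with probability tending to one.
- *The true tuple $(\mathbf s,\mathbf v,\mathbf u,\mathbf x_1,\mathbf x_2,\mathbf y)$ is not $\epsilon_3$-typical.* The choices of $\ell$ and $h$ do not involve the $\mathbf x_1$-codewords or the tables $\xi_k$. Given $(\mathbf s,\mathbf v,\mathbf u)$, the other three sequences are thus drawn memorylessly according to (1), and conditional typicality applies.
- *Another $w_1$ has the cribbed codeword.* Packing applies, since $R_1\prec H(X_1|V)=I(X_1;X_1|V)$.
- *A wrong $\tau$ passes D1.* The codewords $\mathbf v(\tau,\cdot)$ with $\tau\ne\tau^{(i,j)}$ are independent of $(\ell^{(i,j)},\mathbf y)$. Packing applies by (10).
- *A wrong $q$ passes D2.* Given $(\ell^{(i,j)},\mathbf v)$, the unsent $\mathbf x_1$-codewords are independent of $\mathbf y$. Packing applies by (10).
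- *A wrong $(w_2,\nu)$ passes D3.* Given $(\ell^{(i,j)},\mathbf v)$, the corresponding $\mathbf u$-codewords are independent of $(\mathbf x_1,\mathbf y)$. Packing applies by (11), because $I(U;X_1Y|V)=I(U;Y|VX_1)$.

An index of rate zero has no wrong value, which accounts for the second alternative in the definition of $\prec$.

The error probability averaged over the random code thus tends to zero, and so it does for some sequence of deterministic codes. Letting $B\to\infty$ proves achievability. ∎

### B. Proof of the converse in Theorem 1

Throughout this subsection, $X_{2,k}$ may depend on $(W_2,S^n,X_1^{k-1},Y^{k-1})$. For a law $Q$ of $(S,V,U,X_1,X_2,Y)$, put
$$\rho(Q)=D(Q_S\|P_S)+I_Q(X_1;USX_2|V)+D(Q_{Y|VUSX_1X_2}\|\Gamma\,|\,Q).$$
This quantity vanishes exactly when $Q$ is admissible. We first extract a nearly admissible law from a code, and then repair that law.

**Lemma 1.** *If an $(n,M_1,M_2,R_f)$ code has $P_c\ge e^{-n\delta}$, then some law $Q$ on finite alphabets satisfies*
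$$\begin{gathered}
\rho(Q)\le\delta,\qquad I_f(Q)\le R_f+\delta,\\
R_1\le I_1(Q)+\delta,\qquad R_2\le I_2(Q)+\delta,\qquad R_1+R_2\le I_\Sigma(Q)+\delta.
\end{gathered}\tag{12}$$

*Proof.* Condition the law induced by the code on correct decoding. All information quantities in this proof refer to the conditioned law. Put $Z_k=(X_{1,k},Y_k)$ and
$$V_k=(X_1^{k-1},F^{k-1}),\qquad U_k=(W_2,Z^{k-1},S_{k+1}^n),\qquad G_k=(W_2,Z^{k-1},S^n).$$
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set $V=(J,V_J)$, $U=(J,U_J)$, $G=(J,G_J)$ and $(S,X_1,X_2,Y)=(S_J,X_{1,J},X_{2,J},Y_J)$. Let $Q$ be the joint law of these variables. Note that $U$ determines $V$, and that $G$ determines $(U,S,X_2)$.

Under the conditioned law, $Y^n$ determines both messages and the feedback, and hence also $X_1^n$. Therefore
$$H(W_2Z^n)=H(Z^n)=H(Y^n).\tag{13}$$
Moreover, each triple $(w_2,s^n,z^n)$ in the support has probability
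$$\frac1{P_cM_1M_2}\prod_{k=1}^nP_S(s_k)\,\Gamma(y_k|x_{1,k},x_{2,k},s_k).$$
Take the expected logarithm and use the chain rule
$$H(W_2S^nZ^n)=H(W_2S^n)+nH(X_1|G)+nH(Y|GX_1).$$
This gives
$$\delta\ge\tfrac1n\log\tfrac1{P_c}=D(Q_S\|P_S)+\gamma_1+\gamma_2+D(Q_{Y|GX_1}\|\Gamma\,|\,Q),\tag{14}$$
where
$$\gamma_1=R_1-H(X_1|G),\qquad\gamma_2=R_2+H(S)-\tfrac1nH(W_2S^n).$$

Since $X_{1,k}$ is a function of $(W_1,V_k)$,
$$nH(X_1|V)=\sum_kI(W_1;X_{1,k}|V_k)\le I(W_1;X_1^nF^n)\le nR_1.$$
Also $H(W_2|S^n)\le nR_2$. Consequently
$$\gamma_1\ge I(X_1;G|V)\ge0,\qquad\gamma_2\ge H(S)-\tfrac1nH(S^n)\ge0.\tag{15}$$
All four terms on the right of (14) are thus nonnegative, and $\gamma_1+\gamma_2\le\delta$. Because $G$ determines $(V,U,S,X_2)$, relations (14) and (15) and the convexity of relative entropy give $\rho(Q)\le\delta$.

*The feedback constraint.* We have $nH(S|V)=\sum_kH(S_k|V_k)\ge H(S^n|X_1^nF^n)$. Furthermore,
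$$I(S^n;X_1^nF^n)=\sum_kI(S^n;X_{1,k}F_k|V_k)\le nI(X_1;G|V)+nR_f.$$
Combining these with (15),
$$I(V;S)\le H(S)-\tfrac1nH(S^n)+I(X_1;G|V)+R_f\le R_f+\gamma_1+\gamma_2.$$

*The rate $R_1$.* By the definition of $\gamma_1$,
$$R_1\le\gamma_1+H(X_1|U)\le\gamma_1+H(X_1|V).\tag{16}$$

*The rate $R_2$.* We use the telescoping form of the Csiszár sum identity. For each $k$,
$$H(W_2Z^{k-1}S_k^n)-H(W_2Z^kS_{k+1}^n)=H(S_k|U_k)-H(Z_k|U_k).$$
Sum over $k$, and use (13) and the definition of $\gamma_2$. The result is
$$R_2=\gamma_2+\tfrac1nH(Z^n)-H(X_1Y|U)-I(U;S).\tag{17}$$
Since $V_k$ is a function of $Z^{k-1}$, we have $\frac1nH(Z^n)\le H(X_1Y|V)$. Hence, by (15),
$$R_2\le\gamma_2+I(U;X_1|V)+I(U;Y|VX_1)-I(UV;S)\le\gamma_1+\gamma_2+I_2(Q).$$

*The sum rate.* By (13), we also have $\frac1nH(Z^n)\le H(Y)$. Adding the first inequality of (16) to (17) gives
$$R_1+R_2\le\gamma_1+\gamma_2+H(Y)-H(Y|UX_1)-I(U;S)=\gamma_1+\gamma_2+I_\Sigma(Q).$$
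This proves (12). ∎

**Lemma 2.** *There is a constant $K\ge1$, depending only on the channel, with the following property. If $R_1,R_2,R_f\ge0$, $\delta>0$ and a law $Q$ on finite alphabets satisfy (12), then $(R_1,R_2)$ lies within $K(\sqrt\delta+\delta)$ of $\mathcal C(R_f)$.*

*Proof.* The origin belongs to $\mathcal C(R_f)$, and (12) gives $R_1+R_2\le\log|\mathcal Y|+\delta$. This proves the claim when $\delta$ exceeds any fixed $\delta_0>0$. So assume $\delta\le\delta_0$, where $\delta_0\le\frac12$ is small and depends only on the channel. By Pinsker's inequality,
$$Q_S(s)\ge\big(1-\sqrt\delta/p_{\min}\big)P_S(s)>0\quad\text{for all }s.\tag{18}$$

Put $\lambda=\delta/(R_f+\delta)$ and define
$$Q^*_{V|S}=(1-\lambda)Q_{V|S}+\lambda Q_V,\qquad Q^*=P_S\,Q^*_{V|S}\,Q_{UX_2|VS}\,Q_{X_1|V}\,\Gamma.$$
Conditional laws on null events are chosen arbitrarily. The law $Q^*$ is admissible. By the chain rule and convexity,
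$$D(Q\|Q^*)=\rho(Q)+D(Q_{V|S}\|Q^*_{V|S}\,|\,Q_S)\le\delta+\lambda I_f(Q)\le2\delta.$$

Each of $I_1,I_2,I_\Sigma$ is a signed sum of at most four entropies or conditional entropies of $X_1$, $Y$ or $S$. Lemma 4 of Appendix B therefore gives
$$R_1\le I_1(Q^*)+\varepsilon,\qquad R_2\le I_2(Q^*)+\varepsilon,\qquad R_1+R_2\le I_\Sigma(Q^*)+\varepsilon.\tag{19}$$
Here $\varepsilon=K_1\sqrt\delta$, and $K_1$ depends only on $|\mathcal X_1|$, $|\mathcal Y|$ and $|\mathcal S|$.

Let $\hat R_1=\max\{0,R_1-\varepsilon\}$. For a degenerate channel, $I_2(Q^*)=I_f(Q^*)=0$. Then $R_2\le\varepsilon$ and $(\hat R_1,0)\in\mathcal C(R_f)$, so the distance is at most $2\varepsilon$.

For a nondegenerate channel, put $\theta=\max\{\varepsilon/C_0,\sqrt\delta/p_{\min}\}$. This is below 1 if $\delta_0$ is small. By convexity and (18),
$$\begin{aligned}
I_f(Q^*)&\le\sum_sP_S(s)\,D(Q^*_{V|S=s}\|Q_V)\\
&\le(1-\lambda)\sum_sP_S(s)\,D(Q_{V|S=s}\|Q_V)\\
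&\le\frac{1-\lambda}{1-\theta}\,I_f(Q)\le\frac{R_f}{1-\theta}.
\end{aligned}$$
Apply (8) to $Q^*$ with this $\theta$. The new law has $I_f^\theta\le R_f$. Since $\theta C_0\ge\varepsilon$, (19) shows that it also has
$$I_1^\theta\ge(1-\theta)\hat R_1,\qquad I_2^\theta\ge(1-\theta)R_2,\qquad I_\Sigma^\theta\ge(1-\theta)(R_1+R_2).$$
Thus $(1-\theta)(\hat R_1,R_2)\in\mathcal C(R_f)$. The distance of this point from $(R_1,R_2)$ is at most $\varepsilon+\theta(\log|\mathcal Y|+1)$, which is a constant multiple of $\sqrt\delta$. ∎

The two lemmas show that $P_c\ge e^{-n\delta}$ implies $\Delta\le2K\max\{\sqrt\delta,\delta\}$ for every $\delta>0$. This is (3) with $\kappa=1/(4K^2)$. The next subsection shows that $\mathcal C(R_f)$ is closed, so the converse in part (a) follows as well.

### C. Bounds on the alphabet sizes in Theorem 1

We use the support lemma [20, Appendix C]: the averages of $k$ continuous functions on a connected compact set can be reproduced by a mixture of at most $k$ points.

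The variable $U$ enters (2) only through
$$\Phi=H(S|UV)-H(Y|UVX_1).$$
Fix $v$ and $p_{X_1|V=v}$, and regard $U$ as indexing laws of $(S,X_2)$. Preserve their average, which takes $|\mathcal S||\mathcal X_2|-1$ functions, and the contribution of $v$ to $\Phi$, which takes one more. This leaves $\Phi$ and the law of $(V,S,X_1,X_2,Y)$ unchanged. Labels can be reused for different $v$, so $|\mathcal U|\le|\mathcal S||\mathcal X_2|$ suffices.

Next regard $V$ as indexing pairs $(p_{SUX_2|V=v},p_{X_1|V=v})$. Preserve the laws of $S$ and of $Y$, together with $H(X_1|V)$, $H(S|V)$, $H(Y|VX_1)$ and $\Phi$. This takes $|\mathcal S|+|\mathcal Y|+2$ functions, and it preserves admissibility and all four expressions in (2).

With bounded alphabets, the admissible laws form a compact set on which these expressions are continuous. Hence $\mathcal C(R_f)$ is compact. This completes the proof of Theorem 1. ∎

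### D. Proof of Theorem 2

We use Shannon strategies, as in [3]. Let $\mathcal T$ be the set of maps $\sigma:\mathcal X_1\to\mathcal X_2$, and define
$$\Gamma'(y|x_1,\sigma,s)=\Gamma(y|x_1,\sigma(x_1),s).$$
Choosing $X_{2,k}$ after seeing $X_{1,k}$ is the same as choosing an element of $\mathcal T$ before seeing it. Causal codes for $\Gamma$ therefore correspond to strictly causal codes for $\Gamma'$, with the same rates, feedback and $P_c$. This is also true when Encoder 2 sees the past outputs.

A law of the form (1) for $\Gamma'$, with second input $T\in\mathcal T$, gives a law of the form (4) on setting $X_2=T(X_1)$. Conversely, given (4), draw the values $T(x_1)$, $x_1\in\mathcal X_1$, independently from $p(\cdot|v,u,s,x_1)$. Both operations preserve the law of $(S,V,U,X_1,Y)$, and hence (2). Theorem 1 applied to $\Gamma'$ now gives the result. ∎

### E. Proof of Proposition 3

(a) Let $R_f>0$. A point of $\mathcal C(R_f)$ and its admissible law satisfy (12) with feedback rate zero and $\delta=R_f$. Apply Lemma 2, using $\Gamma'$ in the causal case.

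(b) Put $\alpha=\Pr\{X_1=S\}$. Under the product of the marginals this event has probability $1/m$, so data processing gives
$$I_f\ge I(X_1;S)\ge d(\alpha\|1/m).$$
By (7), $I_2\le\alpha\log N-I_f$. Thus (5) is an upper bound.

To attain it, let $V=X_1$ equal $S$ with probability $\alpha$, and otherwise be uniform on the remaining symbols. Let $U=X_2$ be uniform and independent of $(S,X_1)$. Then $I_f=d(\alpha\|1/m)$ and $I_\Sigma\ge I_2=\alpha\log N-I_f$.

The expansion for small $R_f$ follows from
$$d\big(\tfrac1m+x\,\big\|\,\tfrac1m\big)=\frac{m^2x^2}{2(m-1)}+O(|x|^3).$$
For $R_f=0$ we have $\alpha=1/m$, so the sum capacity is at most $\max H(Y)\le\log2+\frac1m\log N$. For $R_f=\log m$ and $N\ge m$, the choice $\alpha=1$ achieves $\log(N/m)$. The ratio of these two bounds tends to $m$. ∎

### F. Proof of Corollary 4

Append to $X_1$ a coordinate $E$ that takes $2|\mathcal Y|$ values and is ignored by the channel. Consider this enlarged channel with strictly causal cribbing.

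In the cooperative model, Encoder 2 can compute everything that Encoder 1 would send. It can therefore run any code for the enlarged channel. Take $V=X_1$, and take $E$ uniform and independent of the other variables. The first line of (2) is then redundant, and the remaining lines give the stated region.

Conversely, a cooperative code with $P_c\ge\frac12$ has $M_1\le2|\mathcal Y|^n$. Run it in $B$ successive blocks on the enlarged channel, after one initial block, and write each $W_1$ in the coordinate $E$ one block ahead. Let Encoder 2 see the past outputs, so that it can compute the feedback. Letting $n\to\infty$ and then $B\to\infty$, Theorem 1 shows that every achievable cooperative pair satisfies (2) with $(X_1,E)$ in place of $X_1$.

Put $U'=(U,V,E)$. Then
$$I(U'X_1;S)=I(UV;S),\qquad I(U';Y|X_1)\ge I(U;Y|VX_1E),\qquad I(X_1;S)\le I(V;S).$$
Hence the pair lies in the stated region, with auxiliary variable $U'$. ∎

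## Appendix

### A. Typicality

A tuple of sequences is $\epsilon$-typical for a law $p$ if the empirical frequency of every letter $a$ differs from $p(a)$ by at most $\epsilon p(a)$. The following facts are in [20, Section 2.5 and Lemmas 3.1 and 3.3].

**Lemma 3.** *Fix a law $p_{ABC}$ on finite sets. There is a function $\zeta(\epsilon)$, tending to zero with $\epsilon$, such that the following hold for $0<\epsilon'<\epsilon$ as $n\to\infty$.*

1. *(Conditional typicality.) Suppose $\mathbf A$ is $\epsilon'$-typical with probability tending to one, and $\mathbf B$ is drawn from it memorylessly through $p_{B|A}$. Then $(\mathbf A,\mathbf B)$ is $\epsilon$-typical with probability tending to one.*
2. *(Packing.) Let $(\mathbf A,\mathbf B)$ have any law. Given this pair, let each of at most $e^{nR}$ sequences $\mathbf C(m)$ have law $\prod_kp_{C|A}(\cdot|A_k)$. If $R<I(B;C|A)-\zeta(\epsilon)$, the probability that some $(\mathbf A,\mathbf B,\mathbf C(m))$ is $\epsilon$-typical tends to zero.*
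3. *(Covering.) Suppose there are $\lfloor e^{nR}\rfloor$ such sequences, conditionally independent, and $(\mathbf A,\mathbf B)$ is $\epsilon'$-typical with probability tending to one. If $R>I(B;C|A)+\zeta(\epsilon)$, that probability tends to one.*

### B. Continuity of conditional entropy

The alphabets of $U$ and $V$ in Lemma 1 grow with $n$. We therefore need a bound that does not depend on the alphabet of the conditioning variable.

**Lemma 4.** *If $P$ and $Q$ are laws on a finite set $\mathcal A\times\mathcal B$ with $D(Q\|P)\le\eta$, where $0<\eta\le1$, then*
$$|H_Q(A|B)-H_P(A|B)|\le(3+|\mathcal A|)\sqrt\eta.$$

*Proof.* Let $f=-\log P(A|B)$, which is finite almost surely under both laws. Since $\sqrt x\,\log^2x\le16e^{-2}<3$ on $(0,1]$, we have $\mathbb E_P[f^2e^{f/2}]\le3|\mathcal A|$.

For $|t|\le\frac12$, the variational inequality for relative entropy and the bound $e^x\le1+x+\frac12x^2e^{|x|}$ give
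$$t\,\mathbb E_Qf\le\eta+\log\mathbb E_Pe^{tf}\le\eta+t\,\mathbb E_Pf+\tfrac32|\mathcal A|t^2.$$
Taking $t=\pm\sqrt\eta/2$ yields $|\mathbb E_Qf-\mathbb E_Pf|\le(2+|\mathcal A|)\sqrt\eta$. Finally, $\mathbb E_Pf=H_P(A|B)$, while
$$\mathbb E_Qf-H_Q(A|B)=D(Q_{A|B}\|P_{A|B}\,|\,Q_B)\in[0,\eta].\qquad∎$$
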